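\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\def\R{{\mathbb R}}
\def\cV{{\mathcal V}}
\def\ov{\overline}

\begin{document}

\mainmatter

\title{Max-Flow on Regular Spaces\\ in Linearly Many Augmentations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Regular max-flow in linearly many augmentations}
\institute{}
\maketitle

\begin{abstract}
Faigle, Kern and Peis showed that the Ford-Fulkerson method solves the max-flow problem in a regular space on $n$ elements with at most $n^2$ shortest path augmentations. We prove that fewer than $3n$ augmentations, each by the full residual capacity of its path, always suffice. This is best possible up to the factor $3$. The selection of the paths is guided by an optimal flow. We also give two rules that need no such guide. Widest paths, combined with value-preserving rerouting, reach an optimum in $O(n\log n)$ augmentations, and a rule for the unmodified Ford-Fulkerson method needs $O(n^{3/2}\log n)$. All bounds hold for arbitrary real capacities.
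\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a directed graph $G=(V,E)$ with incidence matrix $A$, a return arc $r$ from the sink to the source, and real capacities $c$ on the other arcs. With $\cV=\ker A$, the max-flow problem reads
$$
 \max f_r\quad\mbox{s.t.}\quad f\in\cV,\quad 0\le f_j\le c_j\;\;(j\neq r).
$$
The method of Ford and Fulkerson~\cite{FF56} repeatedly pushes as much flow as possible along an augmenting path. The number of augmentations depends on the choice of the paths. Shortest paths need $O(|V||E|)$ augmentations. Widest paths are efficient for integer capacities~\cite{EK72}, but may fail to terminate for real ones~\cite{Que80}.

\medskip
Following Minty~\cite{Minty66}, one may let $A$ be any totally unimodular matrix, say with $n=|E|$ columns and rank $\rho$. The space $\cV$ is then called \emph{regular}, and the model covers co-flows as well as flows. Faigle, Kern and Peis~\cite{FKP12} bounded the number of shortest path augmentations in this model by $n^2$. The sharper bound $n(\rho+1)$ goes back to Bland; see De~Loera, Hemmecke and Lee~\cite{DHL15}. More recent work allows maximal steps along arbitrary circuits. In the totally unimodular case, Dadush, Koh, Natura and V\'egh~\cite{DKNV22} reach a known vertex in $O(\rho\min\{\rho,n-\rho\}\log(\rho+1)+n\log n)$ such steps, and they solve feasibility problems in standard form with $O(\rho n\log n)$ steps. Natura~\cite{Nat26} connects any two vertices of a standard form polyhedron with $m$ equations by $O(m^2\log m)$ steps. When $\rho$ is about $n/2$, none of these bounds is subquadratic.

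\medskip
Shortest paths can indeed need $\Omega(n^2)$ augmentations (see the final remarks), so an asymptotic improvement requires other paths. We prove the following bounds for all regular spaces and all real capacities.
\begin{enumerate}
\item The Ford-Fulkerson method can be run with fewer than $3n$ augmentations (Theorem~\ref{t.linear}), while $n-1$ may be necessary. The rule consults an optimal flow.
\item Without any advance information, $6n\log_2(2n)$ widest path augmentations suffice if each is followed by a rerouting that keeps the flow value and needs only Gaussian elimination (Theorem~\ref{t.widest}). In particular, this supplies the optimal flow for the first rule.
\item Without advance information and without rerouting the flow, the Ford-Fulkerson method can be run with $O(n^{3/2}\log n)$ augmentations (Theorem~\ref{t.pure}).
\end{enumerate}
To our knowledge, these statements are new even for flows in graphs.

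\medskip
Several ingredients come from earlier work. Moving conformally towards a known optimum and cancelling circuits in the support of the current solution are both used in~\cite{DKNV22}. Charging work to elements that matter only for a short range of scales goes back to Orlin~\cite{Orl93,Orl13}. The algorithm in~\cite{Orl93} solves network problems with $O(|E|\log|V|)$ shortest path computations, using pseudoflows and vertex contractions. Dadush, Orlin, Sidford and V\'egh~\cite{DOSV26} combine such charging with basic flows, and they balance two estimates at a square root threshold as we do for Theorem~\ref{t.pure}. These network arguments rely on vertices, which a regular space does not have. We use a dimension argument instead (Lemma~\ref{l.wide}). The linear bound rests on a different idea: tight constraints are frozen as long as their total slack at the optimum is smaller than the remaining gap.

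\section{Regular spaces}\label{sec:regular}
We use the terminology of~\cite{FKP12}. Let $E=\{1,\ldots,n\}$ with $n\ge2$, and let $\cV\subseteq\R^n$ be a linear space. For $x\in\R^n$ we write
$$
 \|x\|=\{j\in E\mid x_j\ne0\}\quad\mbox{and}\quad |x|_\infty=\max_{j\in E}|x_j|
$$
for its \emph{support} and its maximum norm. The nonzero vectors of $\cV$ with inclusionwise minimal support are \emph{elementary}, and those among them with entries in $\{-1,0,+1\}$ are \emph{primitive}. The space $\cV$ is \emph{regular} if all its elementary vectors are multiples of primitive ones or, equivalently, if it is the kernel of a totally unimodular matrix. A vector $p$ \emph{conforms} to $z$ if $p_jz_j>0$ for all $j\in\|p\|$.

\medskip
From now on $\cV$ is regular. We need the classical conformal decomposition (see~\cite{Roc69,Tutte71}, or~\cite[Lemma~2.3]{DKNV22}).

\begin{lemma}\label{l.decomposition}
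Every $z\in\cV$ can be written as $z=\lambda_1p^1+\ldots+\lambda_kp^k$ with $k\le n$, coefficients $\lambda_i>0$ and primitive vectors $p^i$ that conform to $z$. \qed
\end{lemma}

There is no cancellation in such a sum. So the coefficients of the vectors $p^i$ with $p^i_j\ne0$ add up to $|z_j|$, and every partial sum lies componentwise between $0$ and $z$.

\section{The regular max-flow problem}\label{sec:maxflow}
Fix $r\in E$ and capacities $c_j\ge0$ for $j\ne r$. The vectors $f\in\cV$ are \emph{flows}, and $f$ is \emph{feasible} if $0\le f_j\le c_j$ for all $j\neq r$. We assume that the $r$th unit vector is not a flow, since the problem is unbounded otherwise. The feasible flows then form a polytope. A feasible flow is \emph{optimal} if it maximizes the \emph{value} $f_r$. The \emph{gap} $\gamma(f)$ is the optimal value minus $f_r$.

\medskip
Each element $j\ne r$ has an \emph{upper bound} $(j,+)$ and a \emph{lower bound} $(j,-)$, so there are $2(n-1)$ bounds. Their \emph{slacks} at a feasible flow $f$ are
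$$
 \delta_{(j,+)}(f)=c_j-f_j\quad\mbox{and}\quad\delta_{(j,-)}(f)=f_j .
$$
A bound with slack $0$ is \emph{tight}, and $T(f)$ denotes the set of elements with a tight bound. For any two feasible flows $f$ and $x$,
\begin{equation}\label{eq.tight}
 |x_j-f_j|=\delta_b(x)\quad\mbox{if the bound $b$ of $j$ is tight at $f$.}
\end{equation}

A primitive vector $p$ \emph{approaches} $(j,+)$ if $p_j=+1$, and it approaches $(j,-)$ if $p_j=-1$. Its \emph{width} at $f$ is
$$
 w_f(p)=\min\{\delta_b(f)\mid\mbox{$p$ approaches $b$}\},
$$
the largest $\varepsilon$ for which $f+\varepsilon p$ is feasible. A bound that attains the minimum \emph{blocks} $p$. We call $p$ a \emph{path} if $p_r=+1$ and a \emph{cycle} if $p_r=0$. A path $P$ of positive width is \emph{augmenting}, and an \emph{augmentation} is always the maximal step
$$
 f\;\longrightarrow\;f+w_f(P)P .
$$
The \emph{Ford-Fulkerson method} starts with $f=0$ and performs augmentations until $f$ is optimal. We write $w(f)$ for the largest width of a path at $f$, with $w(f)=0$ if there is no path.

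\begin{lemma}\label{l.gap}
Let $f$ be a feasible flow. Then
\begin{itemize}
\item[(i)] $w(f)\le\gamma(f)\le n\,w(f)$;
\item[(ii)] some optimal flow $x$ satisfies $|x-f|_\infty\le\gamma(f)$.
\end{itemize}
\end{lemma}

\begin{proof}
The inequality $w(f)\le\gamma(f)$ is clear, and we may assume $\gamma(f)>0$. Take an optimal flow $x'$ and decompose $x'-f$ by Lemma~\ref{l.decomposition}. Adding a partial sum to $f$ gives a flow between $f$ and $x'$, which is feasible. The decomposition contains at most $n$ paths, and their coefficients add up to $\gamma(f)$. The path with the largest coefficient proves (i). Adding all the path terms to $f$ proves (ii). \qed
\end{proof}

\section{Guided path augmentation}\label{sec:guided}
By Lemma~\ref{l.decomposition}, the optimal value is attained by a combination of at most $n$ paths. This does not yield a run of the Ford-Fulkerson method, because a maximal step may exceed the coefficient of its path and obstruct the remaining paths. We show that the overshooting costs only a constant factor.

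\begin{theorem}\label{t.linear}
Let $x$ be an optimal flow, and let $m$ be the number of elements $j\ne r$ with $0<x_j<c_j$. Given $x$, the paths in the Ford-Fulkerson method can be selected so that the number of augmentations is at most
$$
 n-1+2m\;<\;3n .
$$
\end{theorem}

The run may end at an optimal flow other than $x$. The proof needs one property of the paths that point towards a given flow.

\subsection{Conformal paths}

\begin{lemma}\label{l.steer}
Let $f$ and $h$ be feasible flows, and let $Z\subseteq E\setminus\{r\}$ satisfy
$$
 \sum_{j\in Z}|h_j-f_j|<h_r-f_r .
$$
Then some path conforms to $h-f$ and vanishes on $Z$. Every such path $P$ is augmenting, and $w_f(P)>\delta_b(h)$ holds for every bound $b$ that blocks $P$.
\end{lemma}

\begin{proof}
Decompose $h-f$ by Lemma~\ref{l.decomposition}. The coefficients of the paths add up to $h_r-f_r$. Those of the paths whose support meets $Z$ add up to at most $\sum_{j\in Z}|h_j-f_j|$. Hence one of the paths vanishes on $Z$.

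If $P$ conforms to $h-f$ and approaches a bound $b$ of the element $j$, then
$$
 \delta_b(f)=\delta_b(h)+|h_j-f_j|>\delta_b(h)\ge0 .
$$
This gives both remaining claims. \qed
\end{proof}

\subsection{Frozen bounds}
We maintain a list $L$ of bounds. Initially, it consists of the upper bounds $(j,+)$ with $x_j>0$ and the lower bounds $(j,-)$ with $x_j<c_j$. Put
$$
 \sigma(L)=\sum_{b\in L}\delta_b(x).
$$
A bound is \emph{frozen} if it belongs to $L$ and is tight at the current flow $f$. Starting with $f=0$, we repeat the following two steps as long as $\gamma(f)>0$.

\begin{enumerate}
\item While $\sigma(L)\ge\gamma(f)$, delete from $L$ a bound $b$ with largest $\delta_b(x)$.
\item Augment along any path that conforms to $x-f$ and vanishes on all elements with a frozen bound.
\end{enumerate}

\paragraph{Proof of Theorem~\ref{t.linear}.}
Step~1 ends because $\sigma(\emptyset)=0$. Afterwards, by (\ref{eq.tight}), the set $Z$ of elements with a frozen bound satisfies
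$$
 \sum_{j\in Z}|x_j-f_j|\le\sigma(L)<\gamma(f)=x_r-f_r .
$$
So Step~2 is possible by Lemma~\ref{l.steer}. Note that a frozen bound stays frozen until it is deleted, and that deleted bounds never return. For each augmentation choose a blocking bound $b$. We distinguish two cases.

\medskip
\emph{Case 1: $b\in L$.} The bound $b$ is not tight before the augmentation and is frozen afterwards. This happens at most once for each bound. It never happens for a lower bound, since the lower bounds in $L$ are frozen from the start. So Case~1 occurs at most $n-1$ times.

\medskip
\emph{Case 2: $b\notin L$.} Let $P$ be the path. By conformity, $P_j=+1$ implies $x_j>f_j\ge0$, and $P_j=-1$ implies $x_j<f_j\le c_j$. So $b$ was on the initial list and has been deleted. Let $b'$ be the most recently deleted bound. The order of deletion gives $\delta_{b'}(x)\le\delta_b(x)$. Since the gap has not increased after the deletion of $b'$,
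$$
 \gamma(f)\le\sigma(L)+\delta_{b'}(x)\le\sigma(L)+\delta_b(x).
$$
By Lemma~\ref{l.steer}, the augmentation lowers the gap by more than $\delta_b(x)$. The new gap is therefore smaller than $\sigma(L)$, and a further bound is deleted before any further augmentation.

Thus a deletion precedes the first occurrence of Case~2, and there is a deletion between any two occurrences. Only bounds with $\delta_b(x)>0$ are ever deleted. On the initial list, these are exactly the $2m$ bounds of the elements with $0<x_j<c_j$. So Case~2 occurs at most $2m$ times. \qed

\section{Widest path augmentation}\label{sec:widest}
We turn to rules that do not know an optimal flow. A cycle is \emph{loose} at a feasible flow $g$ if it vanishes on $T(g)$. We say that $g$ is \emph{$\theta$-reduced} if all loose cycles have width greater than $\theta$. A \emph{$\theta$-reduction} of $f$ is obtained by starting with $g=f$ and replacing $g$ by $g+w_g(C)C$ as long as there is a loose cycle $C$ with $w_g(C)\le\theta$. These rerouting steps do not change the flow value.

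\begin{theorem}\label{t.widest}
Start with $f=0$. As long as $f$ is not optimal, augment along a path of largest width $w=w(f)$ and replace the result by an $nw$-reduction of it. Then at most $6n\log_2(2n)$ augmentations take place.
\end{theorem}

Rerouting steps are not counted in Theorem~\ref{t.widest}. In the next theorem the flow is changed by augmentations only.

\begin{theorem}\label{t.pure}
With the selection rule of Section~\ref{sec:pure}, the Ford-Fulkerson method performs $O(n^{3/2}\log n)$ augmentations.
\end{theorem}

Both proofs depend on the fact that the factor $n$ in Lemma~\ref{l.gap}(i) can be lowered at a reduced flow. Only those tight elements count that still have to move by an appreciable amount.

\subsection{Reduced flows}

\begin{lemma}\label{l.reduction}
A $\theta$-reduction $g$ of $f$ is reached after at most $n-1$ steps. It is $\theta$-reduced, agrees with $f$ on $T(f)\cup\{r\}$, and satisfies $|g-f|_\infty\le(n-1)\theta$.
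\end{lemma}

\begin{proof}
Each step leaves $r$ and the tight elements untouched, makes a further element tight, and changes no component by more than $\theta$. \qed
\end{proof}

\begin{lemma}\label{l.wide}
Let $g$ be $\theta$-reduced with $0<\gamma(g)\le\theta$, and let $x$ be optimal. Let $K\subseteq T(g)$ satisfy
$$
 \sigma:=\sum_{j\in T(g)\setminus K}|x_j-g_j|<\gamma(g).
$$
Then there is a path $Q$ with
$$
 \|Q\|\cap T(g)\subseteq K\quad\mbox{and}\quad w_g(Q)\ge\frac{\gamma(g)-\sigma}{|K|+1}.
$$
\end{lemma}

\begin{proof}
Decompose $x-g$ by Lemma~\ref{l.decomposition}. Let $y=\sum_i\lambda_iP^i$ be the partial sum over the paths that vanish on $T(g)\setminus K$. The omitted paths have total coefficient at most $\sigma$, so
$$
 \gamma(g)-\sigma\le y_r\le\gamma(g).
$$
Apply Carath\'eodory's theorem for cones to the restrictions of the $P^i$ to $K\cup\{r\}$. We obtain coefficients $\mu_i\ge0$, at most $|K|+1$ of them positive, such that $y'=\sum_i\mu_iP^i$ agrees with $y$ on $K\cup\{r\}$. In particular, $\sum_i\mu_i=y_r$. Let $\mu$ be the largest of these coefficients and $Q$ its path. Then
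$$
 \frac{\gamma(g)-\sigma}{|K|+1}\le\mu\le\gamma(g).
$$
It remains to show $\delta_b(g)\ge\mu$ for every bound $b$ approached by $Q$. Let $j$ be the element of $b$.

Suppose first that $y'_j=y_j$. As all $P^i$ conform to $x-g$, we have
$$
 \mu\le|y'_j|=|y_j|\le|x_j-g_j|\le\delta_b(g).
$$
Suppose now that $y'_j\ne y_j$. The flow $y'-y$ vanishes on $T(g)\cup\{r\}$. By Lemma~\ref{l.decomposition}, there is a loose cycle $C$ with $C_j\ne0$. One of the loose cycles $C$ and $-C$ approaches $b$. Since $g$ is $\theta$-reduced, $\delta_b(g)>\theta\ge\gamma(g)\ge\mu$. \qed
\end{proof}

\subsection{Widest augmenting paths}

\begin{lemma}\label{l.cover}
Let $g$ be $\theta$-reduced with $0<\gamma(g)\le\theta$, and let $x$ be optimal. Then
$$
 \gamma(g)-w(g)\le\sum_{j\in T(g)}\min\{|x_j-g_j|,\,w(g)\}.
$$
\end{lemma}

\begin{proof}
Put $K=\{j\in T(g)\mid|x_j-g_j|>w(g)\}$ and define $\sigma$ as in Lemma~\ref{l.wide}. The right-hand side equals $\sigma+|K|w(g)$. If $\sigma\ge\gamma(g)$, there is nothing to prove. Otherwise Lemma~\ref{l.wide} gives $(|K|+1)w(g)\ge\gamma(g)-\sigma$. \qed
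\end{proof}

\paragraph{Proof of Theorem~\ref{t.widest}.}
Let $f^i$ be the flow after $i$ iterations, and put $\gamma_i=\gamma(f^i)$ and $w_i=w(f^i)$. Suppose that $f^0,\ldots,f^N$ are not optimal. It suffices to show
\begin{equation}\label{eq.N}
 N\le6(n-1)\log_2(2n).
\end{equation}
By Lemma~\ref{l.gap}(i),
\begin{equation}\label{eq.geometric}
 \gamma_{i+1}=\gamma_i-w_i\le(1-1/n)\gamma_i .
\end{equation}
Lemma~\ref{l.cover} applies to each of $f^0,\ldots,f^N$. Indeed, $f^0=0$ has no loose cycle, and $f^{i+1}$ is $nw_i$-reduced with $nw_i\ge\gamma_i\ge\gamma_{i+1}$.

By Lemma~\ref{l.gap}(ii), we can fix an optimal $x$ with $|x-f^N|_\infty\le\gamma_N$. Lemma~\ref{l.reduction} gives $|f^{i+1}-f^i|_\infty\le w_i+(n-1)nw_i\le n^2w_i$. Summing up, we get
\begin{equation}\label{eq.close}
 |x-f^i|_\infty\le n^2(\gamma_i-\gamma_N)+\gamma_N\le n^2\gamma_i\qquad(0\le i\le N).
\end{equation}
For $0\le i<N$ and each bound $b$, define the charge
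$$
 \alpha_{b,i}=\begin{cases}
 \min\{1,\;\delta_b(x)/\gamma_{i+1},\;w_i/\gamma_{i+1}\}&\mbox{if }\delta_b(x)\le n^2\gamma_i,\\
 0&\mbox{otherwise.}
 \end{cases}
$$
By (\ref{eq.tight}) and (\ref{eq.close}), every bound that is tight at $f^i$ falls under the first alternative. Dividing the inequality of Lemma~\ref{l.cover} by $\gamma_{i+1}$ gives a sum that is at least $1$, and this remains true when each term is capped at $1$. Hence
\begin{equation}\label{eq.charge}
 \sum_b\alpha_{b,i}\ge1\qquad(0\le i<N).
\end{equation}

We now bound the total charge of a fixed bound $b$. We may assume that $\delta:=\delta_b(x)>0$. By (\ref{eq.geometric}), the indices $i$ with $\gamma_{i+1}\ge n\delta$ contribute at most
$$
 \sum_{i:\;\gamma_{i+1}\ge n\delta}\frac{\delta}{\gamma_{i+1}}\le\frac1n\sum_{k\ge0}\Big(1-\frac1n\Big)^k=1 .
$$
The other indices with a positive charge are those with $\gamma_{i+1}<n\delta$ and $\gamma_i\ge\delta/n^2$. If there are any, they form an interval $i_1,\ldots,i_2$. Its two ends contribute at most $2$. Since $\min\{1,u\}\le\log_2(1+u)$ for $u\ge0$, we have $\alpha_{b,i}\le\log_2(\gamma_i/\gamma_{i+1})$. So the inner indices, if any, contribute at most
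$$
 \log_2(\gamma_{i_1+1}/\gamma_{i_2})\le\log_2n^3 .
$$
Each of the $2(n-1)$ bounds is thus charged at most $3\log_2(2n)$ in total. Together with (\ref{eq.charge}), this proves (\ref{eq.N}). \qed

\subsection{Augmentation without rerouting}\label{sec:pure}
We now apply the reduction only to a copy of the current flow. One augmentation of the copy provides a nearby target, which we approach as in Section~\ref{sec:guided}. Put $q=\lceil\sqrt n\,\rceil$. A \emph{round} consists of three steps, in which $f$ always denotes the current flow.

\begin{enumerate}
\item As long as some path vanishes on $T(f)$, augment along such a path. Let $\ov f$ be the resulting flow.
\item Compute an $nw(\ov f)$-reduction $g$ of $\ov f$. Among the paths $Q$ whose support contains at most $q$ elements of $T(g)$, choose one of largest width $\beta=w_g(Q)$, and put $h=g+\beta Q$. If no such path has positive width, put $\beta=0$ and $h=\ov f$ instead. The current flow remains $\ov f$.
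\item Put $S=\|h-\ov f\|$ and
$$
 Z(f)=\{j\in S\cap T(f)\mid|h_j-f_j|\le\beta/(4q)\}.
$$
As long as $f_r<\ov f_r+\beta/2$ and $|Z(f)|<2q$, augment along a path that conforms to $h-f$ and vanishes on $Z(f)$.
\end{enumerate}

The round is \emph{productive} if it ends with $f_r\ge\ov f_r+\beta/2$. (This includes the case $\beta=0$.) A \emph{phase} consists of $n$ widest path augmentations followed by $3q$ rounds. The rule for Theorem~\ref{t.pure} starts with $f=0$, repeats phases, and stops as soon as there is no augmenting path.

\begin{lemma}\label{l.round}
Step~3 can be carried out and makes at most $4q$ augmentations. It lowers $|T(f)|$ by at most $q$. If the round is not productive, it raises $|T(f)|$ by at least $q$.
\end{lemma}

\begin{proof}
We may assume $\beta>0$. We have $h_r=\ov f_r+\beta$. So, while the loop runs,
$$
 \sum_{j\in Z(f)}|h_j-f_j|\le\beta/2<h_r-f_r ,
$$
and Lemma~\ref{l.steer} provides a path. By conformity and induction, all paths used have their support in $S$. They vanish on $Z(f)$, so this set never loses an element.

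Consider an augmentation of width at most $\beta/(4q)$, blocked by a bound $b$ of the element $j$. Then $j\in S\setminus Z(f)$, and $\delta_b(h)<\beta/(4q)$ by Lemma~\ref{l.steer}. By (\ref{eq.tight}), the element $j$ enters $Z(f)$. So there are at most $2q$ such augmentations. There are also at most $2q$ wider ones, since $2q$ of them raise the value by more than $\beta/2$.

As $g$ agrees with $\ov f$ on $T(\ov f)$, we have $S\cap T(\ov f)\subseteq\|Q\|\cap T(g)$. This set has at most $q$ elements. The elements of $T(\ov f)\setminus S$ stay tight, and $Z(f)\subseteq S$. Hence
$$
 |T(f)|\ge|T(\ov f)|-q+|Z(f)|
$$
holds throughout Step~3. A round that is not productive ends with $|Z(f)|\ge2q$. \qed
\end{proof}

\begin{lemma}\label{l.phase}
A phase makes at most $17q^2$ augmentations. A completed phase contains at least $q$ productive rounds.
\end{lemma}

\begin{proof}
We follow the number $|T(f)|\in[0,n]$ through the rounds of the phase. Each augmentation in Step~1 raises it by at least $1$, and each execution of Step~3 lowers it by at most $q$. So Step~1 accounts for at most $n+3q^2$ augmentations. The total is at most $n+(n+3q^2)+3q\cdot4q\le17q^2$.

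If $\pi$ of the $3q$ rounds are productive, Lemma~\ref{l.round} gives $(3q-\pi)q-\pi q\le n\le q^2$. Hence $\pi\ge q$. \qed
\end{proof}

\begin{lemma}\label{l.active}
Consider a round with $\gamma:=\gamma(\ov f)>0$ and an optimal flow $x$ with $|x-\ov f|_\infty\le\gamma$. Call a bound $b$ \emph{active} in this round if
$$
 \gamma/(2n)\le\delta_b(x)\le n^2\gamma ,
$$
and let $k$ be the number of active bounds. Then $k\ge1$. If $k\le q$, then $\beta\ge\gamma/(4k)$.
\end{lemma}

\begin{proof}
After Step~1, no path vanishes on $T(\ov f)$. Lemma~\ref{l.steer} therefore implies $\sum_{j\in T(\ov f)}|x_j-\ov f_j|\ge\gamma$. Some term of this sum lies between $\gamma/n$ and $\gamma$. By (\ref{eq.tight}), it belongs to an active bound.

Now let $k\le q$. By Lemmas~\ref{l.gap} and~\ref{l.reduction}, we have $\gamma(g)=\gamma\le nw(\ov f)$ and
$$
 |x-g|_\infty\le\gamma+(n-1)nw(\ov f)\le n^2\gamma .
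$$
Put $K=\{j\in T(g)\mid|x_j-g_j|\ge\gamma/(2n)\}$. By (\ref{eq.tight}), every element of $K$ has an active bound, so $|K|\le k\le q$. Lemma~\ref{l.wide} applies with $\sigma\le\gamma/2$, and its path is a candidate in Step~2. Hence $\beta\ge\gamma/(2(k+1))\ge\gamma/(4k)$. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{t.pure}.}
Suppose that $N$ phases have been completed and the flow is still not optimal. Choose an optimal $x$ for this flow as in Lemma~\ref{l.gap}(ii). An augmentation changes no component by more than it lowers the gap. So $|x-f|_\infty\le\gamma(f)$ holds for every current flow $f$ of these phases, and Lemma~\ref{l.active} applies to all their rounds with the same $x$. A bound $b$ is active in a round only if $\delta_b(x)>0$ and
\begin{equation}\label{eq.window}
 \delta_b(x)/n^2\le\gamma(\ov f)\le2n\,\delta_b(x).
\end{equation}
The ends of this interval have ratio $2n^3$. Put $\ell=1+\log_2(2n^3)$.

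\medskip
Call a phase \emph{crowded} if one of its rounds has more than $q$ active bounds. By Lemma~\ref{l.gap}(i), the $n$ widest path augmentations that open a phase at least halve the gap. So (\ref{eq.window}) shows that each bound is active in at most $\ell$ phases. The number of crowded phases is therefore at most $2n\ell/q\le2q\ell$.

\medskip
Next consider a productive round in a phase that is not crowded. Let it have $k$ active bounds, and let Step~3 lower the gap from $\gamma$ to $\gamma'$. By Lemma~\ref{l.active},
$$
 \gamma-\gamma'\ge\beta/2\ge\gamma/(8k).
$$
Charge $(\gamma-\gamma')/\gamma$ to each active bound, so that the round distributes at least $1/8$. For a fixed bound, the last charge is at most $1$. Each earlier charge is at most $\ln(\gamma/\gamma')$, and by (\ref{eq.window}) these logarithms add up to at most $\ln(2n^3)$. So a bound receives at most $\ell$ in total, and there are at most $16n\ell$ such rounds. By Lemma~\ref{l.phase}, at most $16n\ell/q\le16q\ell$ phases are not crowded.

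\medskip
It follows that $N\le18q\ell$. By Lemma~\ref{l.phase}, the method stops after at most $17q^2(18q\ell+1)=O(n^{3/2}\log n)$ augmentations. \qed

\section*{Final remarks}
If $\cV=\ker A$ is given by a totally unimodular matrix $A$, all three rules run in strongly polynomial time. They rely on a \emph{path search}: given weights $\omega_j\in\{0,1\}$ and a set of forbidden bounds, find a path of least weight that approaches no forbidden bound. To do this, minimize $\sum_j\omega_j|z_j|$ over the flows $z$ with $z_r=1$ and the required signs, and take any path in a conformal decomposition of the minimizer. This is a linear program with data in $\{-1,0,+1\}$. A conformal path needs one search. A widest path, or the path $Q$ of Section~\ref{sec:pure}, needs $O(\log n)$ searches by bisection over the slacks. A loose cycle through a given element is found by Gaussian elimination. All flows that occur are feasible, and their entries are integer combinations of the capacities, so their size stays polynomial. In total, Theorem~\ref{t.widest} uses $O(n\log^2n)$ searches and Theorem~\ref{t.pure} uses $O(n^{3/2}\log^2n)$.

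\medskip
If $x$ is an optimal vertex, then $m\le\rho$ in Theorem~\ref{t.linear}, because the columns of $A$ outside $T(x)$ are linearly independent. So fewer than $n+2\rho$ augmentations suffice, compared with the bound $n(\rho+1)$ for shortest paths. For flows in a graph this is at most $|E|+2|V|$. The bound of Theorem~\ref{t.widest} is below $n(\rho+1)$ once $\rho$ exceeds a constant times $\log n$, and that of Theorem~\ref{t.pure} once $\rho$ exceeds a constant times $\sqrt n\log n$. Our results concern the number of augmentations; we claim no improvement over the running times of the best network algorithms.

\medskip
A network with $n-1$ parallel unit arcs from the source to the sink needs $n-1$ augmentations, with or without rerouting. So Theorem~\ref{t.linear} is optimal up to the factor $3$, and Theorem~\ref{t.widest} up to a logarithmic factor. We do not know whether the bound of Theorem~\ref{t.pure} is tight for its rule.

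\medskip
Finally, a sparse network in the style of Zadeh~\cite{Zad72} shows that shortest paths cannot achieve any of our bounds. Take directed paths $s=s_0,s_1,\ldots,s_{2k-2}$ and $t_{2k-2},\ldots,t_1,t_0=t$ with capacities $k^2$, and $k$ parallel unit arcs from $u$ to $v$. For $0\le i<k$, add a pair of arcs of capacity $k$: the arcs $(s_{2i},u),(v,t_{2i})$ if $i$ is even, and $(s_{2i},v),(u,t_{2i})$ if $i$ is odd. Including $r$, there are $7k-3$ arcs. Inductively, once the pairs $0,\ldots,i-1$ are saturated, the shortest augmenting $(s,t)$-paths use pair $i$ and one unit arc, forward for even $i$ and backward for odd $i$. They have $4i+3$ arcs, and all others have at least $4i+4$. Every augmentation thus gains one unit, and $k^2$ augmentations take place.

\end{document}
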